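# A Short Proof of the Construction Line Theorem for Weber's Problem with Attraction and Repulsion

Claude

*Autonomous unpublished manuscript*

**Abstract**

A new facility is to be placed in the plane, outside the interior of a forbidden region, so as to minimize a sum of polyhedral gauge distances with weights of either sign. Let the region be a convex set, a polygon or the complement of a polygon. Assume that the feasible set is non-empty and that the objective function is bounded below on it. Then an optimal location exists at an intersection of two construction lines, at an intersection of a construction line with the boundary of the region, or at a vertex of the polygon. This contains the discretization theorem of Nickel and Dudenhöffer in all three of its forms.

We prove it by moving an arbitrary feasible point twice along a straight line. Each move minimizes an affine function of one variable, and the existence of an optimum follows from the same argument.

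**Keywords:** location theory, forbidden regions, polyhedral gauges, finite dominating sets

# 1 Introduction

Let $Ex_m\in\mathbb R^2$, $m\in\mathcal M:=\{1,\dots,M\}$, be existing facilities, where $M\ge1$. Each has a weight $w_m\neq0$ and its own polyhedral gauge $\gamma_m$. A positive weight attracts the new facility and a negative weight repels it. The cost of a location $X$ is

$$f(X):=\sum_{m\in\mathcal M}w_m\gamma_m(X-Ex_m).$$

For a forbidden region $\mathcal R\subseteq\mathbb R^2$ we consider the problem

$$\min_{X\in\mathcal F}f(X),\qquad \mathcal F:=\mathbb R^2\setminus int(\mathcal R),$$

written $1/\mathrm P/\mathcal R,\,w_m\gtrless0/\gamma_m/\sum$ in the classification used in [8]. In general neither $f$ nor $\mathcal F$ is convex.

The main result of Nickel and Dudenhöffer [8, Theorems 4.3–4.5] reduces this problem to a list of candidates. It covers bounded convex sets and polygons when the unrestricted optimum is finite, and complements of polygons without that assumption. The candidates are the feasible local minimizers, the points where a construction line meets $\partial\mathcal R$, and the vertices of the polygon.

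Earlier work offers two routes to this result.

The first uses level curves and goes back to Hamacher and Nickel [4], [5]. In [8] it passes through a cell decomposition, descriptions of the local minima and of the level sets, and an optimality criterion. The convex case is then referred to [4], the polygon is handled in five cases, and its complement is treated by analogy.

The second uses reverse convex programming. Hillestad and Jacobsen [6] showed that a linear program over a polytope with one additional reverse convex constraint has an optimum on an edge of the polytope; see [9] for extensions. The familiar argument cuts the polytope with a supporting halfspace and takes an optimal vertex of the resulting linear program. Since $f$ is affine on each cell (see [2], [11]), this can be applied cell by cell. One must also establish attainment on unbounded cells, pass from edges to points, and treat non-convex polygons separately.

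The proof given here needs only one lemma in one variable, applied twice. It uses no level sets, no theorem of linear programming and no prior existence argument, and it does not distinguish between the signs of $W:=\sum_m w_m$.

The ingredients are classical. Moving until a constraint becomes tight is the usual way to reach a basic solution, and our first move is a planar form of the supporting halfspace idea above. The second move is the argument behind Hakimi's node optimality theorem [3]. Reductions to grid nodes were used for rectilinear distances and positive weights by Larson and Sadiq [7], and with convex forbidden regions by Batta, Ghose and Palekar [1]. The contribution of this note is to show that these two moves prove the whole theorem of [8].

Section 2 fixes the notation. Section 3 contains the proof and an example. Section 4 shows that the attracting facilities alone determine a candidate set, provided there is at least one. Conclusions follow in Section 5.

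# 2 Definitions and basic concepts

## 2.1 About the distance functions

The unit ball $B_m$ is a convex polygon with the origin in its interior, and $\gamma_m(X):=\inf\{\lambda>0: X\in\lambda B_m\}$. Number the vertices of $B_m$ cyclically as $e^m_1,\dots,e^m_{G(m)}$, with $e^m_{G(m)+1}:=e^m_1$. Consecutive vertices are linearly independent. The cones

$$\Gamma^m_g:=\{\alpha e^m_g+\beta e^m_{g+1}:\alpha,\beta\ge0\},\qquad g=1,\dots,G(m),$$

cover the plane, and none contains a line. Since $\gamma_m$ is positively homogeneous and equals $1$ on the edge $[e^m_g,e^m_{g+1}]$,

$$\gamma_m(\alpha e^m_g+\beta e^m_{g+1})=\alpha+\beta\qquad(\alpha,\beta\ge0).\tag{2.1}$$

The halflines $\{Ex_m+te^m_g:t\ge0\}$ are the **construction lines**, and $\mathcal H$ is their union. Let $\mathcal I$ be the set of points lying on two non-parallel construction lines. It is finite and contains every $Ex_m$.

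## 2.2 About the forbidden region

A polygon $\mathcal P$ is a compact region, not necessarily convex, whose boundary consists of finitely many segments, its edges. If $\mathcal R=\mathcal P$ or $\mathcal R=\mathbb R^2\setminus\mathcal P$, then $\partial\mathcal R=\partial\mathcal P$, and we write $\mathcal V$ for the set of vertices of $\mathcal P$. We call these the polygonal cases. In the convex case $\mathcal R$ is any convex set, and we put $\mathcal V:=\emptyset$.

We use two standard facts.

**(R1)** *The set $\mathcal F$ is closed and contains $\partial\mathcal R$, and $\mathcal F\setminus\partial\mathcal R$ is open.* Indeed, the last set is the complement of the closure of $\mathcal R$.

**(R2)** *If $\mathcal R$ is convex, every $X\in\mathcal F$ lies on a line contained in $\mathcal F$.* This is the supporting line theorem. To see it, let $U$ be the set of unit vectors pointing from $X$ to points of $int(\mathcal R)$. The sets $U$ and $-U$ are open in the unit circle, and they are disjoint because $int(\mathcal R)$ is convex and does not contain $X$. As the circle is connected, some direction lies in neither.

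# 3 Solving $1/\mathbf P/\mathcal R,\ w_m\gtrless0/\gamma_m/\sum$

## 3.1 Principal technique

An **interval** is a non-empty closed convex subset of a line. Thus it is a point (which is its own endpoint), a segment, a halfline or the whole line. On an interval other than the whole line, an affine function that is bounded below takes its minimum at an endpoint.

**Lemma 3.1.** *Let $K$ be an interval of a line $\ell$, let $f$ be bounded below on $K$, and let $X\in K$. Then there is a point $Y\in K$ with $f(Y)\le f(X)$ which is an endpoint of $K$ or lies on a construction line not parallel to $\ell$.*

**Proof.** For each $m$ choose $g=g(m)$ with $X-Ex_m\in\Gamma^m_g$, and write the points $Z\in\ell$ as

$$Z=Ex_m+\alpha_m(Z)\,e^m_g+\beta_m(Z)\,e^m_{g+1}.$$

The coefficients are affine functions of $Z$. Hence

$$J:=\{Z\in K:\ \alpha_m(Z)\ge0,\ \beta_m(Z)\ge0\ \text{ for all } m\}$$

is an interval containing $X$. It is not all of $\ell$, since the cones contain no line. By (2.1), $f=\sum_m w_m(\alpha_m+\beta_m)$ is affine on $J$, so $f(Y)\le f(X)$ for some endpoint $Y$ of $J$.

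If $Y$ is not an endpoint of $K$, then one of the coefficients, say $\beta_m$, changes sign at $Y$. Thus $Y=Ex_m+\alpha_m(Y)e^m_g$ lies on a construction line. This halfline is not parallel to $\ell$, because $\beta_m$ is not constant on $\ell$. □

## 3.2 $\mathcal R$ is a convex set, a polygon or the complement of a polygon

**Theorem 3.2.** *Let $\mathcal R$ be a convex set, a polygon or the complement of a polygon. Suppose that $\mathcal F\ne\emptyset$ and that $f$ is bounded below on $\mathcal F$. Then $f$ attains its minimum over $\mathcal F$ at a point of*

$$(\mathcal I\cap\mathcal F)\ \cup\ (\mathcal H\cap\partial\mathcal R)\ \cup\ \mathcal V.\tag{3.1}$$

**Proof.** By a *track* we mean a connected component of $h\cap\mathcal F$ for a construction line $h$ or, in the polygonal cases, an edge of $\mathcal P$. Tracks are intervals contained in $\mathcal F$. There are finitely many: $h\cap\mathcal F$ has at most two components in the convex case, and in the polygonal cases every component other than $h$ itself contains a non-empty intersection of $h$ with an edge.

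Let $\mathcal D$ be the finite set consisting of the endpoints of the tracks and the points where a track meets a construction line not parallel to it. The points contributed by an edge lie in $\mathcal V$ or in $\mathcal H\cap\partial\mathcal R$. A track on $h$ can end only at the initial point of $h$ or on $\partial\mathcal R$, by (R1), so the points it contributes lie in $\mathcal I\cap\mathcal F$ or in $\mathcal H\cap\partial\mathcal R$. Thus $\mathcal D$ is contained in (3.1).

Now take any $X\in\mathcal F$.

**First move.** Choose a line $\ell$ through $X$. In the convex case take $\ell\subseteq\mathcal F$, using (R2); otherwise any line will do. Let $K$ be the component of $\ell\cap\mathcal F$ containing $X$. In the convex case $K$ has no endpoint, and in the polygonal cases its endpoints lie on edges, by (R1). So Lemma 3.1 gives a point $Y$ on a track with $f(Y)\le f(X)$.

**Second move.** Apply Lemma 3.1 to $Y$ and this track. It gives a point $Z\in\mathcal D$ with $f(Z)\le f(Y)$.

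Since $X$ was arbitrary, a best point of the finite set $\mathcal D$ is optimal. □

**Corollary 3.3 (Nickel and Dudenhöffer [8, Theorems 4.3–4.5]).** *Suppose that either*

**a)** *$\mathcal R$ is a bounded convex set or a polygon, and the unrestricted problem has a finite optimum, or*

**b)** *$\mathcal R$ is the complement of a polygon.*

*Then there is an optimal location which lies in $\mathcal H\cap\partial\mathcal R$, or lies in $\mathcal V$, or is a best one among the local minimizers of $f$ that belong to $\mathcal F$.*

**Proof.** In both cases $\mathcal F\neq\emptyset$. In a), $f$ is bounded below on the whole plane. In b), $f$ is continuous and $\mathcal F=\mathcal P$ is compact. So Theorem 3.2 gives an optimal point in (3.1). If it is not in $(\mathcal H\cap\partial\mathcal R)\cup\mathcal V$, it lies in $\mathcal I\subseteq\mathcal H$ and therefore in the open set $\mathcal F\setminus\partial\mathcal R$. It is then a local minimizer of $f$ in the plane, and no feasible point is better. □

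**Remark.** The statements in [8] also assume that no unrestricted optimum is feasible, and they carry conditions on the sign of $W$. Neither is needed here. The finiteness assumption in a) is made in [8] at the start of Section 4.2 and in Theorem 4.4.

If all gauges equal one gauge $\gamma$, then $f-W\gamma$ is bounded by the triangle inequality, so $W\ge0$ already gives the lower bound required in Theorem 3.2. For different gauges it does not. With $\gamma_1=l_1$, $\gamma_2=3l_1$ and $w=(2,-1)$ we have $W=1$, but $f(X)\to-\infty$ as $\|X\|\to\infty$. Boundedness below on $\mathcal F$ is the weakest possible hypothesis, since without it there is no optimal location.

## 3.3 An illustrative example

Take $Ex_1=(0,0)$, $Ex_2=(1,1)$ and $Ex_3=(-1,-1)$, with $w=(2,-1,-1)$ and all gauges equal to $l_1$. Then $W=0$ and

$$f(x_1,x_2)=2\min\{|x_1|,1\}+2\min\{|x_2|,1\}-4.$$

Let $\mathcal R$ be the Euclidean disc of radius $2$ about the origin, which is the only unrestricted optimum.

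Start at $X=(3,\tfrac12)$, where $f=-1$. The line $x_1=3$ is feasible, and the first move along it leads to $Y=(3,0)$, where $f=-2$. The second move follows the track $[2,\infty)\times\{0\}$ to $Z=(2,0)\in\mathcal H\cap\partial\mathcal R$, again with $f=-2$.

Every feasible point has a coordinate of absolute value greater than $1$, so $Z$ is optimal. The optimal set consists of four halflines. Thus every level set $\{f\le z\}$ that meets $\mathcal F$ is unbounded, a situation for which the proof needs no extra case.

# 4 The case of arbitrary repelling gauges

Let $\mathcal M^+:=\{m:w_m>0\}$. Discretization with respect to the attracting facilities is known from the duality approach of Wagner, Martínez-Legaz and Tammer [10]. The proof above gives such a result in the presence of a forbidden region.

**Theorem 4.1.** *Let $\mathcal M^+\ne\emptyset$. Let $\gamma_m$ be polyhedral for $m\in\mathcal M^+$, and let the other $\gamma_m$ be gauges of arbitrary compact convex sets with the origin in their interior. Under the assumptions of Theorem 3.2 on $\mathcal R$, $\mathcal F$ and $f$, its conclusion holds with $\mathcal H$ and $\mathcal I$ formed from the facilities in $\mathcal M^+$ only.*

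**Proof.** In the proof of Lemma 3.1, define $J$ using only $m\in\mathcal M^+$. On $J$ the function $f$ is now an affine function minus a convex one, hence concave. A concave function on a segment takes its minimum at an endpoint. So does a concave function on a halfline if it is bounded below, since any decrease would force it to tend to $-\infty$. The lemma therefore holds for the smaller family of construction lines, and the proof of Theorem 3.2 applies unchanged. □

# 5 Conclusions

For a forbidden convex set, polygon or complement of a polygon, with $f$ bounded below on the feasible set, two straight moves lead from any feasible point into a fixed finite set without increasing the cost. This proves the existence of an optimum and the discretization theorem together. The argument produces one optimal location, as that theorem requires. It does not describe the set of all optimal locations, for which the level curves of [8] remain useful.

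# References

[1] R. Batta, A. Ghose, and U. S. Palekar. Locating facilities on the Manhattan metric with arbitrarily shaped barriers and convex forbidden regions. *Transportation Science*, 23:26–36, 1989.

[2] R. Durier and C. Michelot. Geometrical properties of the Fermat–Weber problem. *European Journal of Operational Research*, 20:332–343, 1985.

[3] S. L. Hakimi. Optimum locations of switching centers and the absolute centers and medians of a graph. *Operations Research*, 12:450–459, 1964.

[4] H. W. Hamacher and S. Nickel. Combinatorial algorithms for some 1-facility median problems in the plane. *European Journal of Operational Research*, 79:340–351, 1994.

[5] H. W. Hamacher and S. Nickel. Restricted planar location problems and applications. *Naval Research Logistics*, 42:967–992, 1995.

[6] R. J. Hillestad and S. E. Jacobsen. Linear programs with an additional reverse convex constraint. *Applied Mathematics and Optimization*, 6:257–269, 1980.

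[7] R. C. Larson and G. Sadiq. Facility locations with the Manhattan metric in the presence of barriers to travel. *Operations Research*, 31:652–669, 1983.

[8] S. Nickel and E.-M. Dudenhöffer. Weber's problem with attraction and repulsion under polyhedral gauges. *Journal of Global Optimization*, 11:409–432, 1997. Numbering follows the version of April 9, 1997.

[9] S. Sen and H. D. Sherali. Nondifferentiable reverse convex programs and facetial convexity cuts via a disjunctive characterization. *Mathematical Programming*, 37:169–183, 1987.

[10] A. Wagner, J.-E. Martínez-Legaz, and C. Tammer. Locating a semi-obnoxious facility – a Toland–Singer duality based approach. *Journal of Convex Analysis*, 23:1185–1204, 2016.

[11] J. E. Ward and R. E. Wendell. Using block norms for location modeling. *Operations Research*, 33:1074–1090, 1985.
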